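# Near-Optimal Solutions Are Harder to Evaluate than Optimal Ones in Predictive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision optimized against an estimated objective looks better than it is. The parameter perturbation method of Ito, Yabe and Fujimaki removes this optimism through an identity that holds for exact maximizers. This paper asks whether exact maximization is only a convenience of that method or a real statistical advantage, and proves that it is an advantage. With $d$ parameters observed in standard Gaussian noise, the perturbation method estimates the true value of an exact solution within $3d^{1/3}$, for every normalized problem. In contrast, for an absolute constant $c_*>0$, we construct a $(1-d^{-c_*})$-optimal solver for linear optimization over the ball whose true value no method can estimate within $d^{1/3+c_*}$. This holds even if the method knows the solver and has unlimited computing power. The proof encodes a hierarchical random-field ferromagnet in a random code. Its key step is that a moving periodic perturbation reduces the size of the shocks in Burgers' equation with Brownian data.

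## 1. Introduction

Predictive optimization fits a parameter $\hat\theta$ and then chooses a strategy $\hat z$ with a large estimated value $f(\hat z,\hat\theta)$. Before acting, the user wants to know the true value $f(\hat z,\theta^*)$. The estimated value overstates it, a phenomenon known as the optimizer's curse (Smith & Winkler, 2006; Bastani et al., 2026).

Ito et al. (2018) showed that this bias is the derivative of the expected optimal value with respect to the noise scale. They estimated the derivative by re-solving perturbed problems, and left open how accurate such corrections can be. Gupta et al. (2024) extended the method and bounded its error for stable or weakly coupled problems. Both papers rely on the decision being an exact maximizer.

Other tools need no optimality at all. They include Stein corrections (Gupta & Rusmevichientong, 2021), added Gaussian noise (Oliveira et al., 2021), and simultaneous intervals, whose worst-case length is of order $\sqrt d$ (Berk et al., 2013). Sharper intervals exist for structured selections (Andrews et al., 2024; Zrnic & Fithian, 2024; Shi & Barber, 2026). As far as we know, it has been open whether a good enough general method could evaluate every decision rule as accurately as an exact optimizer. The question matters because large problems are seldom solved exactly. We answer it in the negative.

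First, as a benchmark, we give a short proof that the perturbation method has error at most $3d^{1/3}$ for exact solutions. A simple heuristic based on independent blocks suggests the same exponent as the barrier for arbitrary rules, so $d^{1/3}$ looks like a universal rate.

Second, and this is our main result, we prove that it is not. Some nearly optimal solver forces error $d^{1/3+c_*}$ on every method, with probability tending to one. The constant $c_*$ is small and not explicit, and we do not determine the exact exponent for general rules.

Section 2 gives the setting and Section 3 the results. Section 4 constructs the ferromagnet, and Section 5 turns it into a hard instance.

## 2. Predictive Optimization

We observe $\hat\theta=\theta^*+\delta$, where $\theta^*\in\mathbb R^d$ is unknown and $\delta\sim N(0,I_d)$. The objective is
$$f(z,\theta)=\theta^\top a(z)+b(z),\qquad z\in Z,\qquad \|a(z)\|\le1,$$
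and its maximum over $Z$ is assumed to be attained. A known covariance and any bounded $a$ reduce to this case by rescaling.

A *rule* is a measurable map $\hat\theta\mapsto\hat z\in Z$. An *evaluator* is a possibly randomized function $\rho$ of $\hat\theta$ that estimates $f(\hat z,\theta^*)$. It may depend on the problem and on the rule. The uncorrected value $f(\hat z,\hat\theta)$ can be wrong by order $\sqrt d$.

**Example 1** (Exact solver). The rule returns a maximizer of $f(\cdot,\hat\theta)$. The set $Z$ may be discrete or nonconvex.

**Example 2** (Approximate solver). Let $Z$ be the unit ball and $f(z,\theta)=\theta^\top z$. A rule is *$(1-\eta)$-optimal* if $\hat\theta^\top\hat z\ge(1-\eta)\|\hat\theta\|$ for every $\hat\theta$.

Throughout, $C,c$ are positive absolute constants that may change between lines, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

## 3. Error in the Estimated Value

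### 3.1. Exact and Approximate Solutions

Let $H(\theta)=\max_z f(z,\theta)$. The estimator of Ito et al. (2018), with one perturbation, is
$$\rho_h=\frac{1+h}{h}H(\hat\theta)-\frac1hH(\hat\theta+\hat\delta),\qquad \hat\delta\sim N\big(0,((1+h)^2-1)I_d\big).$$

**Proposition 1** (Exact solutions). *For every problem, every exact solver and every $\theta^*$, the choice $h=d^{-2/3}$ gives $\mathbb E|\rho_h-f(\hat z,\theta^*)|\le3d^{1/3}$.*

*Proof.* The function $H$ is convex and 1-Lipschitz, and $a(\hat z)$ is a subgradient at $\hat\theta$. With $\theta_h=\theta^*+(1+h)\delta$,
$$f(\hat z,\theta^*)-\rho_h=\Big[\frac{H(\theta_h)-H(\hat\theta)}h-a(\hat z)^\top\delta\Big]+\frac{H(\hat\theta+\hat\delta)-H(\theta_h)}h .$$
The bracket is nonnegative. Its mean is $(\phi(1+h)-\phi(1))/h-\phi'(1)$, where $\phi(\gamma)=\mathbb EH(\theta^*+\gamma\delta)$. Differentiating the Gaussian density gives
$$(\gamma\phi')'=\mathbb E\big[\nabla H(\theta^*+\gamma\delta)^\top\delta\,(\|\delta\|^2-d)\big]\le\sqrt2\,d.$$
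Since $\phi'\ge0$, the bracket has mean at most $hd/\sqrt2$.

The vectors $\hat\theta+\hat\delta$ and $\theta_h$ have the same Gaussian law and correlation $1/(1+h)$. By the Hermite expansion, the numerator of the last term has second moment at most $2h(1+h)$. The total error is at most $hd/\sqrt2+2/\sqrt h$. □

**Theorem 2** (Approximate solutions). *There is $c_*>0$ such that the following holds for all large $d$. For linear optimization over the unit ball, there are a $(1-d^{-c_*})$-optimal rule and a finitely supported prior on $\theta^*$ under which every evaluator satisfies*
$$\Pr\big(|\rho-f(\hat z,\theta^*)|\le d^{1/3+c_*}\big)\le d^{-c_*}.$$

Thus exact solvers admit confidence intervals of length $O(d^{1/3})$ at any fixed level, while this rule needs polynomially longer ones. The theorem also shows that the posterior covariance $\Sigma$ in the Gaussian channel can have operator norm of order at least $d^{2/3+2c_*}$ with probability tending to one.

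No prior can force an exponent above $3/8$. Indeed, the posterior mean $\bar\theta$ has Jacobian $\Sigma$, so Gaussian integration by parts gives
$$2\,\mathbb E\operatorname{tr}\Sigma^2=\mathbb E\big[\|\theta^*-\bar\theta\|^2(\|\delta\|^2-d)\big]\le Cd^{3/2}.$$
Hence $f(\hat z,\bar\theta)$ has mean squared error $O(d^{3/4})$. See Dytso et al. (2018) for related bounds.

### 3.2. Connection to Random-Field Ferromagnets

A *network* is a finite family of variables, each ranging over a finite totally ordered set, together with an *energy*. Some variables $\sigma_v\in\{0,1\}$ are called *leaves*. The energy is a sum of functions of one variable, supermodular functions of two variables, and the term $\sum_vy_v\sigma_v$. The fields $y_v$ are independent $N(w,1)$. The *mass* of a state is $\sum_v\sigma_v$. A state is *near-optimal* if its energy is within $1$ of the maximum.

The rest of this subsection is informal. A random code of length $n$, used at capacity, is on the edge of being decodable with probability about $n^{-1/2}$. The posterior then has two modes at distance about $\sqrt n$. Among $\sqrt n$ independent blocks, one is typically in this state, and a rule can point along it. This gives error $\sqrt n=d^{1/3}$. Codes were used to create ambiguous posteriors by Elder (2016).

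To do better, we let $D$ blocks share parts of their messages, so that they are decoded in avalanches. Table 1 shows the resulting correspondence.

*Table 1. Correspondence of networks and codes.*

| Network | Code |
|---|---|
| Leaf with $\sigma_v=1$ | Correctly decoded block |
| Field $y_v$ | Information density of the block |
| Mean field $w$ | Signal-to-noise ratio |
| Jump of the optimal mass by $\lambda$ | Two modes at distance $\sqrt{n\lambda}$ |

The figure of merit is the number of jumps per unit of $w$, multiplied by $\sqrt\lambda/D$. It is of order one for independent blocks, and uniform coupling does not improve it. We find a coupling that improves it by a fixed factor, and apply that coupling on order $\log D$ scales. The quantity we track is the "cusp" of the functional renormalization group (Fisher, 1986; Le Doussal & Wiese, 2009).

## 4. Construction of the Network

### 4.1. A Single Layer

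Let $\Pi(ds)=(2\pi)^{-1/2}s^{-3/2}e^{-s/2}ds$ on $(0,\infty)$, so that $\int s\,d\Pi=\int s^2d\Pi=1$. Put
$$\alpha=\int(1-\cos s)\,d\Pi>0,\qquad \beta=\int\sin s\,d\Pi\in(-1,1).$$
Let $0<\epsilon\le1/16$ and $r=1-\epsilon$, and let $\psi$ be a uniform random phase. Define
$$J(q,u)=-\tfrac12(u-q)^2-\tfrac\epsilon r\cos(u-\beta rq+\psi).$$
Then $-2\le\partial_q^2J\le0$ and $\partial_q\partial_uJ=1-\epsilon\beta\cos(u-\beta rq+\psi)>0$.

The *input* is a process $Y$ on $\mathbb R$ with stationary increments, independent of $\psi$, such that
$$\|Y(u)-Y(0)\|_p\le C_1(\sqrt p\,|u|^{3/4}+p^2)\qquad(p\ge2).\tag{1}$$
Here $C_1$ is a large absolute constant, fixed in Proposition 5. The *layer* computes
$$V(q)=\max_u\Big\{\frac1r\int_0^uY+J(q,u)\Big\}.$$
Its largest maximizer $U(q)$ is nondecreasing. Its *output* is the right derivative
$$F(q)=V'(q)=\partial_qJ(q,U(q))=U(q)-q+O(1).$$

Let $\tau(u)=\min\{q:U(q)\ge u\}$. For an interval $I$, let $\tau[I]$ be the unique $q$ at which its endpoints have the same objective value. Then
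$$\tau(u)=\min_{b\ge u}\sup_{a<u}\tau[a,b].\tag{2}$$
A *cluster* is a level set of $\tau$ of positive length. Both of its endpoints are maximizers at its level $\tau$, so
$$\tau[\text{any suffix of the cluster}]\le\tau\le\tau[\text{any prefix of the cluster}].\tag{3}$$
With $\omega_u=\partial_q\partial_uJ(\tau(u),u)$, define
$$\Xi_x=\omega_0\int\omega_u\,\mathbf 1\{|\tau(u)-\tau(0)|\le x\}\,du .$$

We use two symmetries.

- **(S1)** If $Y$ is stationary, the law of the layer is invariant under joint shifts of $q$ and $u$. In particular, $F(q)$, $U(q)-q$ and $\tau(u)-u$ are stationary.
- **(S2)** Adding a constant $r\ell$ to $Y$ and rotating $\psi$ suitably replaces $U$ by $U(\cdot+\ell)$ and $F$ by $F(\cdot+\ell)+\ell$. It leaves $\Xi_x$ unchanged. The rotated phase is uniform and independent of $Y$, even if $\ell$ depends on $Y$.

**Lemma 3.** *Under (1), the maximum is attained and $\|\Xi_1\|_2\le C$. If $Y$ is stationary, then for $x\ge0$ and $p\ge2$,*
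$$\|U(0)\|_p\le2\|Y(0)\|_p+Cp^2,\tag{4}$$
$$\|F(x)-F(0)\|_p\le K(\sqrt p\,x^{3/4}+p^2),\tag{5}$$
$$\|F(x)-F(0)+2x\|_2\le\sqrt{x\,\mathbb E\Xi_x}+2x,\tag{6}$$
*where $K$ depends only on $C_1$.*

*Proof.* Put $\tilde Y=Y-Y(0)$ and $M=\int(|\tilde Y(u)|-|u|/2)_+du$. The integrand has $L^p$ norm at most $Cp^2$ for $|u|\le p^2$. For larger $|u|$, the inequality $(x-y)_+\le y(x/y)^{12}$ bounds its norm by $Cp^6/u^2$. Hence $\|M\|_p\le Cp^4$.

The function $ru^2/2-\int_0^u\tilde Y$ lies between $u^2/8-M$ and $u^2+M$. So the maximum is attained, and the greatest convex minorant $P$ of this function obeys the same bounds. By (2), $r\tau(u)+Y(0)$ is within $\epsilon$ of the left derivative $P'(u)$. Convexity gives
$$|P'(0)|\le\sqrt{8M},\qquad |P'(u)|\ge|u|/8-2M/|u|.$$
Therefore both $\Xi_1$ and $|\tau(0)+Y(0)/r|$ are at most $C(1+\sqrt M)$.

Now let $Y$ be stationary. By (S1), $\Pr(U(0)\ge z)=\Pr(\tau(0)\le-z)$, which proves (4). Also, $D_z=\tau(z)-\tau(0)-z$ satisfies $\|D_z\|_p\le C(\sqrt p\,z^{3/4}+p^2)$ for $z\ge0$.

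The quantity $(U(x)-U(0)-z)_+$ is the length of $\{u:\tau(u)>0,\ \tau(u+z)\le x\}$. By Fubini's theorem and (S1), its mean is $\mathbb E(x-z-D_z)_+$. The same holds with negative parts. Taking $z=x\pm y$, and noting that $U(x)\ge U(0)$, gives
$$\mathbb E(|U(x)-U(0)-x|-y)_+\le2\sup_{0\le z\le x+y}\mathbb E(|D_z|-y)_+ .$$
Let $y=C'(\sqrt p\,x^{3/4}+p^2)$ with $C'$ large. Then $\|D_z\|_p\le y/e$ throughout this range, so the right side is at most $2ye^{-p}$. Thus $\Pr(|U(x)-U(0)-x|>2y)\le2e^{-p}$ for every $p\ge2$. Integrating this tail proves (5).

Finally, integrate the differential of $\partial_qJ$ along the completed graph of $U$. This shows that $F(x)-F(0)+2x$ lies in $[\mathcal K,\mathcal K+2x]$, where $\mathcal K=\int\omega_u\mathbf 1\{0<\tau(u)\le x\}du$. Fubini's theorem and (S1) give $\mathbb E\mathcal K^2\le x\,\mathbb E\Xi_x$, and (6) follows. □

The next lemma is the source of the gain. Without the cosine in $J$, the answer would be $r^{-2}=1+2\epsilon+3\epsilon^2+\cdots$.

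**Lemma 4.** *If $Y$ is a standard two-sided Brownian motion, then as $\epsilon\to0$,*
$$\mathbb E\Xi_0=1+2\epsilon+(3-\alpha^3)\epsilon^2+o(\epsilon^2).$$

*Proof.* In this proof, thresholds $\tau$ are measured in the variable $t=rq$. Up to a positive factor and a function of $t$, the objective is
$$\int_0^u\big(Y(v)-v+t+\epsilon g(v,t)\big)dv,\qquad g(v,t)=v+\sin(v-\beta t+\psi).$$
The function $g$ is strictly increasing and 2-Lipschitz in $v$.

*Step 1: blocks.* Let $T$ be the derivative of the greatest convex minorant of $u^2/2-\int_0^uY$. Call its intervals of constancy *blocks*, and call the value of $T$ on a block its *time*.

Replacing $v-Y(v)$ by $T(v)$ raises the objective only inside blocks, where the new objective is strictly convex. So the maximizers do not change, and we make this replacement. Now $\tau[I]$ solves
$$\tau+\epsilon\bar g_I(\tau)=\bar T_I,$$
where bars denote averages over $I$. The solution increases with $\bar T_I$ at a rate between $1/2$ and $2$. For fixed $\bar T_I$, it is $C\epsilon$-Lipschitz in the endpoints of $I$.

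Bertoin (1998, Theorem 1) proved the following for one-sided Brownian data; see also Carraro & Duchon (1998). The increments of the inverse of $T$ on $[0,\infty)$ have the law of the first-passage process of Brownian motion with unit drift. That process is the driftless subordinator with Lévy measure $\Pi$.

The one-sided and two-sided minorants agree far to the right, and our $T$ has stationary increments. We may therefore view the blocks from a uniform point of a long interval and apply Mecke's formula (Last & Penrose, 2017). The origin lies uniformly in a block whose length has law $s\,\Pi(ds)$. The relative times and lengths of the other blocks form an independent Poisson process of intensity $dt\,\Pi(ds)$, which we call the *environment*.

Put $\kappa_i=\int_{\text{block }i}\omega_u\,du$, and write $1\sim2$ if two blocks lie in the same cluster. Shifts of $u$ and $t$ only rotate the phase. Mecke's formula gives
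$$\mathbb E\Xi_0=\int\mathbb E\kappa_1^2\,d\Pi+2\epsilon\iint\!\!\int_0^\infty\mathbb E[\kappa_1\kappa_2;1\sim2]\,dx\,d\Pi\,d\Pi .\tag{7}$$
In the first term, a tagged block of length $s_1$ is inserted at time $0$. In the second, another of length $s_2$ is also inserted at time $\epsilon x$.

*Step 2: the empty environment.* Let $S_i$, $C_i$ and $v_i$ be the averages over block $i$ of $\sin(u+\psi)$, $\cos(u+\psi)$ and $u+\sin(u+\psi)$. Put $E_i=(e^{\mathrm is_i}-1)/(\mathrm is_i)$, so that $\int s_iE_i\,d\Pi=\beta+\mathrm i\alpha$.

Write $\langle\cdot\rangle$ for the phase average. Then $\langle C_i^2\rangle=\langle S_i^2\rangle=|E_i|^2/2$ and $\langle C_iS_i\rangle=0$. If block $j$ starts at distance $s$ after the end of block $i$, then
$$2\langle S_iS_j\rangle=\operatorname{Re}(E_iE_je^{\mathrm is}),\qquad 2\langle C_iS_j\rangle=-2\langle S_iC_j\rangle=\operatorname{Im}(E_iE_je^{\mathrm is}).\tag{8}$$

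Suppose only the tagged blocks are present, and let $I$ be their union. Change the phase variable to $\psi'=\psi-\beta\tau[I]$, and evaluate $S_i,C_i,v_i$ at $\psi'$. The Jacobian is $d\psi/d\psi'=1-\epsilon\beta C_I$, where $C_I$ is the average cosine over $I$. If $I$ is a cluster, then $\kappa_i=s_i(1-\epsilon\beta C_i)$. The first term of (7) becomes
$$\int s_1^2\langle(1-\epsilon\beta C_1)^3\rangle\,d\Pi=1+3\alpha\beta^2\epsilon^2 .\tag{9}$$
Two blocks form a cluster exactly when $x\le v_2-v_1=(s_1+s_2)/2+S_2-S_1$. By (8), the second term becomes
$$2\epsilon\iint s_1s_2\Big[\frac{s_1+s_2}2-\frac32\epsilon\beta\operatorname{Im}(E_1E_2)\Big]d\Pi\,d\Pi+O(\epsilon^3)=2\epsilon-6\alpha\beta^2\epsilon^2+O(\epsilon^3).\tag{10}$$

*Step 3: only one further block matters.* Let $s$ be the total tagged length. Let $\mathcal N(x)$ be the total length of environment blocks with times in $[-x,x]$. The variable $\zeta=\sup_x(\mathcal N(x)-4x)$ has an exponential tail.

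Applying (3) to short prefixes and suffixes shows that times within a cluster of length $l$ differ by at most $2\epsilon l$. For the cluster of block 1, this gives $l\le s+8\epsilon l+\zeta$, so $l\le2(s+\zeta)$. Its times therefore lie in the window $|t|\le4\epsilon(s+\zeta)$.

Let $\mu$ be the length of the environment in this window. Inserting a block raises $\zeta$ by at most the length of that block. Hence Mecke's formula gives $\mathbb E[\mu(1+\zeta)]\le C\epsilon(1+s)$.

Keep block 1 fixed on the $u$-axis, and let $\tau_i^0$ be $\tau[\text{block }i]$ in the empty environment. With one tagged block, apply (3) to the prefix ending with it and to the suffix starting with it. Since $T$ is monotone, this gives $|\tau-\tau_1^0|\le C\epsilon\mu$. So $\kappa_1$ changes by at most $C\epsilon^2s_1\mu$, and (9) changes by $O(\epsilon^3)$.

With two tagged blocks, the same argument gives two implications:

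- If $1\sim2$, then $\tau_2^0\le\tau_1^0+C\epsilon\mu$.
- If $1\not\sim2$ and $x\le2s$, then $\tau_2^0\ge\tau_1^0-C\epsilon\mu$.

In the empty environment, $1\sim2$ is equivalent to $\tau_2^0\le\tau_1^0$, and it forces $x\le2s$. Since $\partial_x\tau_2^0\ge\epsilon/2$, the environment changes the event $1\sim2$ only on a set of $x$ of length at most $C\mu$. Where the event holds in both systems, $\kappa_i$ changes by at most $C\epsilon s_i(\mu+\epsilon(1+s+\zeta))$.

The correction to (10) is therefore
$$2\epsilon\iint s_1s_2\,\mathbb E\mathcal D\,d\Pi\,d\Pi+O(\epsilon^3),$$
where $\mathcal D$ is the change in the length of $\{x:1\sim2\}$, and $|\mathcal D|\le C\mu$.

Write $\mathcal D=\sum s'\mathcal D/\mu$, summing over the environment blocks in the window, with lengths $s'$. Apply Mecke's formula, inserting a block of length $s'$ at time $\epsilon x'$. This expresses $\mathbb E\mathcal D/\epsilon$ as an integral against $dx'\,\Pi(ds')$. The random integrand is bounded by $Cs'\mathbf 1\{|x'|\le4(s+s'+\zeta)\}$.

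As $\epsilon\to0$, the length of all other blocks in the window tends to zero. Clusters, and cuts between clusters, are certified by inequalities among the $\tau[I]$, and these pass to the limit. So for almost every $(x,x')$, the event $1\sim2$ is eventually decided by the three blocks alone. Their clusters are those of the isotonic regression of $x_i-v_i$ with weights $s_i$, where $\epsilon x_i$ are their times. Dominated convergence reduces the correction to this three-block problem.

*Step 4: three blocks.* Number the blocks $1,2,3$ from left to right, and put $d_1=v_2-v_1$ and $d_2=v_3-v_2$. We compute areas in the quadrant of the two time gaps. Define
$$A_1=\frac{s_1d_1^2}{2(s_1+s_2)},\qquad A_2=\frac{s_3d_2^2}{2(s_2+s_3)}.$$

If the second gap is $y<d_2$, block 3 joins block 2 and lowers its value by $s_3(d_2-y)/(s_2+s_3)$. So block 3 enlarges the region $1\sim2$ by area $A_2$. Likewise, block 1 enlarges the region $2\sim3$ by $A_1$.

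The region $1\sim3$ has area $d_1d_2+A_1+A_2$. Without block 2 it would have area $d_0^2/2$, where $d_0$ is the value of $v_3-v_1$ for adjacent blocks.

The three contributions add up to
$$2s_1s_2A_2+2s_2s_3A_1+2s_1s_3\big(d_1d_2+A_1+A_2-\tfrac12d_0^2\big)=s_1s_3\big[(v_3-v_1)^2-d_0^2\big].$$
By (8), the phase average of this expression is
$$s_1s_2s_3(s_1+s_2+s_3)+s_1s_3\operatorname{Re}\big[E_1E_3(1-e^{\mathrm is_2})\big].$$
Its integral against $\Pi^{\otimes3}$ is
$$3+\operatorname{Re}\big[(\beta+\mathrm i\alpha)^2(\alpha-\mathrm i\beta)\big]=3+3\alpha\beta^2-\alpha^3.$$
Adding $\epsilon^2$ times this to (9) and (10) proves the lemma. □

### 4.2. Iterating the Layer

By Lemma 4, we can fix $\epsilon$ and $\nu>1$ with $\mathbb E\Xi_0<\nu<r^{-2}$ for Brownian input. By dominated convergence, we can then fix $0<x_0\le1/100$ such that, for that input,
$$\sqrt{\mathbb E\Xi_{x_0}}+2\sqrt{x_0}<\sqrt\nu.\tag{11}$$
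Call a centered stationary process $F$ *admissible* if $F(q)+2q$ is nondecreasing, (5) holds, and
$$\mathbb E(F(x_0)-F(0)+2x_0)^2\le\nu x_0 .\tag{12}$$

We need a moment inequality. If $X_a$ are i.i.d. and centered, with $\|X_a\|_2\le A$ and $\|X_a\|_p\le\sqrt pA+p^2B$ for all $p\ge2$, then
$$\Big\|m^{-1/2}\sum_{a\le m}X_a\Big\|_p\le C(\sqrt p\,A+m^{-1/4}p^2B).\tag{13}$$
Indeed, Latała (1997, Corollary 2) and symmetrization bound the unnormalized sum by
$$C\sup\{(p/s)(m/p)^{1/s}\|X_1\|_s:\max(2,p/m)\le s\le p\}.$$
Substitute the hypothesis for $s\ge4$, and use Hölder interpolation for $2\le s\le4$.

**Proposition 5.** *There is a finite set of pairs $(m,\Delta)$, with $1/m\le\Delta\le1/2$, that has the following property. For every admissible $F$, one can choose a pair and a centered stationary Ornstein–Uhlenbeck process $G$ such that the layer with input*
$$Y(u)=(m\nu\Delta)^{-1/2}\sum_{a\le m}F^{(a)}(\Delta u)+G(u)\tag{14}$$
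*has an admissible output after centering. Here the copies $F^{(a)}$ of $F$ and the process $G$ are independent.*

*Moreover, suppose $S\ge1$ and $\|F(0)\|_p\le Sp^2$ for all $p\ge2$. Then $U(0)$ and the centered output at $0$ have $L^p$ norms at most $Sp^2/(2\Delta)$.*

*Proof.* The second moment of the mass that a stationary random measure gives to $(0,x]$ is convex in $x$. Hence
$$s(x)=\mathbb E(F(x)-F(0)+2x)^2/x$$
is nondecreasing, and it is at most $\nu$ on $(0,x_0]$.

Let $j$ be a large integer. By the pigeonhole principle, some $\Delta=x_0j^{-2i}$ with $1\le i\le j$ satisfies $s(j\Delta)-s(\Delta/j)\le\nu/j$. Take $m=\lceil\Delta^{-4}\rceil$, and choose $G$ with
$$\operatorname{Var}(G(u)-G(0))=\big(1-s(\Delta)/\nu\big)\big(1-e^{-\Delta|u|}\big)/\Delta.$$

Apply (13) to $F(x)-F(0)$, where $x=\Delta|u|$. For $x\le x_0$, use $A=\sqrt{\nu x}$ and $B=2K$. For $x>x_0$, use $A=6K(x/x_0)^{3/4}$ and $B=K$. After division by $\sqrt{\nu\Delta}$, every term involving $K$ carries a positive power of $\Delta$. So for large $j$, (1) holds with a constant $C_1$ that does not depend on $K$. Lemma 3 then gives (5) for the output. The monotonicity condition follows from $\partial_q^2J\ge-2$.

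By (13), $\|Y(0)\|_p\le CS\Delta^{-1/2}p^2$. Together with (4), this proves the last assertion for large $j$.

Suppose that the output violates (12) along some sequence of admissible processes with $j\to\infty$. The choice of $\Delta$ and $G$ gives $\operatorname{Var}(Y(u)-Y(0))\to|u|$ for every $u$. Lyapunov's condition holds because $m\Delta^2\to\infty$. Hence $\int_0^u(Y-Y(0))$ converges in law to integrated Brownian motion. The convergence is locally uniform, by (1) and Kolmogorov's criterion.

The variable $M$ of Lemma 3 is tight. By (S2) and Skorokhod's theorem, we may assume along a subsequence that the convergence is almost sure, that $M$ stays bounded, and that the phase is common. The maximizers then converge wherever the limiting maximizer is unique. Thus $\tau(u)$ converges at all continuity points of its limit, which almost surely include $0$.

It follows that $\limsup\Xi_{x_0}$ is at most its Brownian value. These variables are bounded in $L^2$, so the same holds in expectation. Now (6) and (11) give (12), a contradiction. Therefore one $j$ works for all admissible $F$. □

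### 4.3. A Finite Network

Let $L$ be a large integer. A quantity is *negligible* if it is $O(e^{-AL})$ for every fixed $A$.

**Proposition 6.** *There are $c_1>0$ and, for each large $L$, a random network independent of its fields, with the following properties. It has $D$ leaves and $e^{O(L)}$ variables, each taking $e^{O(L)}$ values. One variable $j$ ranges over the integers in $[-Q,Q]$, where $2^L\le Q\le e^{O(L)}$. There are numbers $w_0\in(0,1]$ and $1\le\lambda\le e^{O(L)}$ with*
$$Q\sqrt\lambda/w_0\ge e^{c_1L}D.\tag{15}$$
*Uniformly for $|w|\le w_0$, outside an event of negligible probability:*

1. *Near-optimal states use at most two values of $j$, and these are adjacent.*
2. *Every near-optimal state has mass $\mathsf m_w(j)+o(\lambda)$, where $\mathsf m_w$ is deterministic and $\mathsf m_w(j+1)-\mathsf m_w(j)=(1+o(1))\lambda$.*
3. *If $w=\pm w_0$, every near-optimal state has $\pm j\ge Q/4$.*

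*Proof.* *The ideal system.* With $o$ uniform on $[0,1)$, define
$$V_0(q)=\frac12\sum_{v\in\mathbb Z}\max_{\sigma_v\in\{0,1\}}(\sigma_v-\mathbf 1_{v<0})(y_v+q-o-v)-\frac14\Big(q-o+\frac12\Big)^2.$$
At $w=0$, the derivative $F_0$ is centered and stationary, with exponential tails. Also $F_0(x)-F_0(0)+2x=(N_x+3x)/2$, where $N_x$ counts the leaves that switch on in $(0,x]$. Here $\mathbb EN_x=x$ and $\mathbb EN_x^2\le x+2x^2$. So $F_0$ is admissible, provided $K$ was taken large enough.

Apply Proposition 5 repeatedly at $w=0$, obtaining pairs $(m_\ell,\Delta_\ell)$. This defines $V_\ell(q)$ as the maximum over $u$ of
$$\frac{1}{r\Delta_\ell\sqrt{m_\ell\nu\Delta_\ell}}\sum_{a\le m_\ell}V_{\ell-1}^{(a)}(\Delta_\ell u)+\frac1r\int_0^uG+J(q,u),$$
minus a deterministic linear function of $q$ that centers its derivative $F_\ell$. We keep the same design for all $w$. Unfolding the recursion writes $V_\ell$ as a maximum over a tree of variables, and all pair terms are supermodular.

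Let $\Gamma_\ell$ be the coefficient of $y_v\sigma_v$ in $V_\ell$. By (S2), $F_\ell$ at mean field $w$ has the law of $F_\ell+\chi_\ell w$ at mean field $0$. We have $\chi_0=\Gamma_0=1/2$ and
$$\chi_\ell=\frac{\chi_{\ell-1}}r\sqrt{\frac{m_\ell}{\nu\Delta_\ell}},\qquad \Gamma_\ell=\frac{\Gamma_{\ell-1}}{r\Delta_\ell\sqrt{m_\ell\nu\Delta_\ell}}.$$
Write $\chi=\chi_L$ and $\Gamma=\Gamma_L$. Then
$$\chi/\Gamma=\prod_\ell m_\ell\Delta_\ell\ge1,\qquad \sqrt{\chi^3/\Gamma}=\tfrac12(\nu r^2)^{-L/2}\prod_\ell m_\ell .\tag{16}$$
Put $Q_\ell=1/(\Delta_1\cdots\Delta_\ell)$, $Q=Q_L$ and $R=L^3$. All these numbers lie between $e^{-O(L)}$ and $e^{O(L)}$. By Proposition 5, at $w=0$ both $F_\ell(0)$ and $U_\ell(0)$ have $L^p$ norms at most $C2^{-\ell}Q_\ell\,p^2$.

*Truncation.* Choose $\xi=e^{-A_1L}$, $N=\lceil e^{A_2L}\rceil$ and a mesh $e^{-A_3L}$, with large constants $A_1\ll A_2\ll A_3$. Let $|w|\le2\xi$, so that $\chi_\ell|w|\le1$ for all $\ell$.

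Take $p=cL^{3/2}$ in the moment bound. Use a union bound over nodes and integer arguments, and the monotonicity of $U_\ell$. Outside a negligible event, every node of level $\ell$ satisfies
$$|U_\ell(q)-q|\le R2^{-\ell}Q_\ell\qquad\text{for }|q|\le2RQ_\ell.$$
So if the top argument has $|q|\le Q$, all optimal variables of level $\ell$ lie in $[-2RQ_\ell,2RQ_\ell]$. Outside a further negligible event, leaves with $|v|>4R$ take the values $\mathbf 1_{v<0}$.

Freeze those leaves, and restrict the other variables to a grid of the chosen mesh in these ranges. Outside a negligible event, the energy is $e^{O(L)}$-Lipschitz there. The resulting value $\tilde V(q)$ is then within $1/N$ of $V_L(q)$.

Take $N$ independent copies of this finite system with common argument $j$. Add their energies, subtract $\sqrt N Rj^2/2$, and divide by $\Gamma$. Up to a term that does not depend on the state, this is a network with $D\le9RN\prod m_\ell$ leaves. Set
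$$\lambda=N\chi/\Gamma,\qquad w_0=RQ/(2\sqrt N\chi)\le\xi.$$
Since $\nu r^2<1$, (16) gives (15).

*Claims 1 and 3.* Let $\mathcal E(j)$ be the maximal energy at a given $j$. By (5) and (13), outside a negligible event, all second differences of $\Gamma\mathcal E/\sqrt N$ are at most $-R/2$. Since $\sqrt N/\Gamma\to\infty$, claim 1 follows. In the same way, the first differences are
$$\sqrt N\chi w-Rj+O(R2^{-L}Q),$$
which gives claim 3.

*Claim 2.* Let $\mathcal E^\pm(j)$ be the maximal energy after adding $\pm\xi$ to all fields. The mass of a near-optimal state with value $j$ lies between
$$\big(\mathcal E(j)-\mathcal E^-(j)-1\big)/\xi\qquad\text{and}\qquad\big(\mathcal E^+(j)-\mathcal E(j)+1\big)/\xi.$$
Here $1/\xi=o(\lambda)$. Each difference quotient is a sum of $N$ independent terms in $[0,D/N]$, and $D/N$ does not depend on $A_1,A_2$. By Hoeffding's inequality, each is within $o(\lambda)$ of its mean outside a negligible event.

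Shifting the fields of one copy by $\xi$ changes their law by at most $\xi\sqrt{D/N}$ in total variation. So the two means differ by at most $N\xi(D/N)^{3/2}=o(\lambda)$. Let $\mathsf m_w(j)$ be the mean of the upper quotient.

Finally, $V_L(j+1)-V_L(j)$ has mean $\chi w$ and second moment $e^{O(L)}$. Comparing $\tilde V$ with $V_L$ gives
$$\mathsf m_w(j+1)-\mathsf m_w(j)=N\chi/\Gamma+O\big(1/(\xi\Gamma)\big)=(1+o(1))\lambda.\qquad\square$$

## 5. From the Network to a Hard Instance

### 5.1. A Random Code

Encode each ordered variable by its threshold bits, as in Ishikawa (2003). A supermodular pair term becomes a nonnegative combination of products of bits, plus linear terms. Enforce the order of the bits by penalties $-P\sigma_{i+1}(1-\sigma_i)$ with $P$ large. Invalid bits can be repaired without changing any leaf, so one $P$ works for all fields.

A state is now a subset $A$ of a node set $\mathcal V$, with $|\mathcal V|=e^{O(L)}$, and its energy is
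$$E_y(A)=\sum_{v\in A}c_v+\sum_{e\subset A}c_e+\sum_{\text{leaves }v\in A}y_v,\qquad c_e\ge0,$$
where $e$ ranges over pairs of nodes.

Let $|\mathcal V|^{20}\le n\le e^{O(L)}$ and $\Theta=\sqrt{n/2}$. A *message* $\mathbf m$ consists of independent uniform symbols, one for each pair and one for each node. Their alphabets have log-sizes $\mathsf H_e$ and $\mathsf H_v$. The *local message* $\mathbf m_v$ consists of the symbols of $v$ and of the pairs containing $v$.

At each node, give every possible local message an independent uniform hash value in a set of log-size $\mathsf K_v$. At each leaf, also give it an independent codeword with law $N(0,I_n)$. Choose the sizes so that
$$\mathsf H_e=\Theta c_e+O(1),\qquad \mathsf K_v-\mathsf H_v=\Theta\Big(c_v+\sum_{e\ni v}c_e\Big)-\frac{n\log 2}{2}\,\mathbf 1_{v\text{ is a leaf}}+O(1).$$

Let $\theta=\theta(\mathbf m)\in\mathbb R^{nD}$ collect the leaf codewords. We observe $X=\sqrt t\,\theta+\delta$, where $t$ is determined by
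$$\tfrac n2\log\tfrac{1+t}2=\Theta w.$$
Thus $t=1+O(w_0/\sqrt n)$ for $|w|\le w_0$. The network, the tables and the hash values of the true message are *public*, and all posteriors are conditional on them.

Two messages define the state $A=\{v:\mathbf m_v=\mathbf m'_v\}$. When this state is valid, write $j(\mathbf m,\mathbf m')$ for its value of $j$.

**Lemma 7.** *There are independent $N(w,1)$ fields $y_v$, independent of the network, such that the following holds outside an event of negligible probability. All but posterior mass $e^{-\Theta/2}$ of the messages $\mathbf m'$ agree with the true message on a near-optimal state $A$ of $E_y$, and satisfy*
$$\|\theta(\mathbf m)-\theta(\mathbf m')\|^2=n\big(D-\operatorname{mass}(A)+o(1)\big).$$

*Proof.* For a leaf $v$, let $i_v$ be the log-likelihood ratio of $N(\sqrt t\theta_v,I)$ to $N(0,(1+t)I)$ at $X_v$. Put $i_v=0$ at other nodes. At a leaf,
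$$i_v=\frac n2\log(1+t)+\frac12\Big(\frac{\|X_v\|^2}{1+t}-\|\delta_v\|^2\Big)=\frac n2\log(1+t)+\sqrt{\frac t{1+t}}\;g_v^\top g_v',$$
where $g_v,g_v'$ are independent standard Gaussian vectors. Set $y_v=w+g_v^\top g'_v/\|g_v\|$. Outside a negligible event, $i_v=\frac n2\log2+\Theta y_v+O(L^2)$ at all leaves. With $W=\mathcal V\setminus A$, it follows that
$$\mathcal L(A):=\sum_{e\subset W}\mathsf H_e+\sum_{v\in W}(\mathsf H_v-\mathsf K_v-i_v)=\Theta\big(E_y(A)-E_y(\mathcal V)+o(1)\big)$$
uniformly in $A$. Normalize posterior weights so that the true message has weight one.

*Lower bound on the total weight.* This is the argument of Verdú & Han (1994). The messages that agree with the truth at least on $A$ have total weight $e^{\mathcal L(A)}p_A/q_A$. Here $p_A$ is the density of the hash values and observations at $W$, given the tables and the local messages on $A$. The density $q_A$ is the product of the uniform laws and the laws $N(0,(1+t)I)$.

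Since $\mathbb E[q_A/p_A]\le1$, the total weight is at least $\exp(\max\mathcal L-\Theta/10)$, except with probability $2^{|\mathcal V|}e^{-\Theta/10}$.

*Upper bound on bad messages.* Condition on the network, the true message, its hash values and codewords, and $X$. A message with agreement set exactly $A$ has fresh independent table entries on $W$. Such messages therefore have expected total weight at most $e^{\mathcal L(A)}$.

Weighting by the likelihood gives each fresh codeword the law $N\big(\sqrt tX_v/(1+t),\,I/(1+t)\big)$. Outside a negligible event for the conditioning variables, its squared distance from $\theta_v$ is $n+O(n^{0.9})$, except with probability $e^{-cn^{0.8}}$. Note that $Dn^{0.9}=o(n)$.

The messages that violate the conclusion thus have expected total weight at most
$$2^{|\mathcal V|}\big(e^{-0.9\Theta}+De^{-cn^{0.8}}\big)e^{\max\mathcal L}.$$
Markov's inequality completes the proof. □

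### 5.2. Split Posteriors

Call a posterior *split* if, along some unit vector, it puts mass at least $0.3$ on each side of a gap longer than $\sqrt{n\lambda}/4$.

**Proposition 8.** *There is a finitely supported prior on $\theta^*\in\mathbb R^{nD}$ whose posterior given $\theta^*+\delta$ is split with probability at least*
$$\pi=c\,e^{c_1L}\,nD\,(n\lambda)^{-3/2}.$$

*Proof.* Given the data, call a message $\mathbf m$ *good* if $\|\theta(\mathbf m)\|^2\le2nD$ and all but posterior mass $e^{-\Theta/2}$ of the messages $\mathbf m'$ satisfy two conditions. First, the agreement state is valid and $j(\mathbf m,\mathbf m')$ lies in a set of two adjacent values depending on $\mathbf m$. Second,
$$\|\theta(\mathbf m)-\theta(\mathbf m')\|^2=n\big(D-\mathsf m_w(j(\mathbf m,\mathbf m'))+o(\lambda)\big).\tag{17}$$

By Proposition 6 and Lemma 7, the true message is good outside a negligible event. The true message is itself a posterior sample. So, outside a negligible event, the data are *regular*: messages that are not good have posterior mass at most $n^{-4}$, and $\mathbb E[\|\theta\|^4\mid X]\le n^3$. For regular data, the Cauchy–Schwarz inequality lets us ignore sets of posterior mass $O(n^{-4})$ in the quadratic averages below.

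*Ambiguity implies a split.* Consider the node that encodes $j\ge i$, where $|i|<Q/4$. Let $p_{i,a}$ be the posterior probability that its local message equals $a$. Call $(i,a)$ *ambiguous* if $p_{i,a}\in[1/3,2/3]$.

Suppose the data are regular and $(i,a)$ is ambiguous. Let $\mathcal A$ be the set of messages with this local message. For a good $\mathbf m\in\mathcal A$, typical messages in $\mathcal A$ have $j(\mathbf m,\cdot)\ge i$, and typical messages outside have $j(\mathbf m,\cdot)<i$. The two values are therefore $i$ and $i-1$.

In particular, all but mass $e^{-\Theta/2}$ of the messages share their local messages at the nodes with thresholds below $i$. So no smaller $i$ is ambiguous, and there are at most three ambiguous pairs in total. A good $\mathbf m\notin\mathcal A$ that shares those local messages typically has $j(\mathbf m,\cdot)=i-1$ on $\mathcal A$, and $j(\mathbf m,\cdot)\in\{i-1,i\}$ outside it.

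Using posterior expectations, put $b=\mathbb E[\theta\mid\mathcal A]-\mathbb E[\theta\mid\mathcal A^c]$ and
$$\Lambda(x)=\mathbb E\big[\|x-\theta\|^2\mid\mathcal A^c\big]-\mathbb E\big[\|x-\theta\|^2\mid\mathcal A\big]=2b^\top x+\text{const}.$$
By (17), outside posterior mass $O(n^{-4})$, the ratio $\Lambda(\theta)/(n\lambda)$ equals $1+o(1)$ on $\mathcal A$ and lies in $[-1-o(1),o(1)]$ on $\mathcal A^c$.

Averaging over the two classes gives $0<\|b\|^2\le(1+o(1))n\lambda$. Along $b/\|b\|$, the classes are thus separated by at least $(1/2-o(1))\sqrt{n\lambda}$. The posterior of $\sqrt t\,\theta$ is split.

*Ambiguity is frequent.* Fix a smooth $\Phi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Define
$$\mathcal F(t)=\sum_{|i|<Q/4}\mathbb E\sum_a\Phi(p_{i,a}).$$
By claim 3 of Proposition 6, the posterior probability of each true local message in this sum tends to $1$ at $w=w_0$. At $w=-w_0$, its mean $\mathbb E\sum_ap_{i,a}^2$ tends to $0$. So $\mathcal F$ increases by at least $cQ$ over a $t$-interval of length $O(w_0/\sqrt n)$.

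Realize the observation as $t\theta+B_t$, with $B$ a Brownian motion. By the finite-state filtering equation (Wonham, 1965), $p_{i,a}$ is a martingale with diffusion coefficient $p_{i,a}(1-p_{i,a})b_{i,a}$. Here $b_{i,a}$ is the vector $b$ defined above. Itô's formula then gives a value of $t$ at which
$$\mathbb E\sum_{(i,a)\text{ ambiguous}}\|b_{i,a}\|^2\ge c\,Q\sqrt n/w_0 .$$

Irregular data contribute at most $CQ\,\mathbb E[\|\theta\|^2;\text{irregular}]$, which is negligible. For regular data the sum is at most $4n\lambda$. The posterior is therefore split with probability at least $cQ/(w_0\lambda\sqrt n)$, which is at least $\pi$ by (15).

Fix a value of the public information that attains this probability, and set $\theta^*=\sqrt t\,\theta$. □

### 5.3. Proof of Theorem 2

Let $L=\lfloor c_2\log d\rfloor$, where $c_2$ is a small constant. Put $\eta=e^{-c_1L/10}$ and $k=\lceil1/\eta\rceil$. Take $\lceil2k/\pi\rceil$ independent copies of the prior in Proposition 8. Their total dimension is at most $Cke^{-c_1L}(n\lambda)^{3/2}$.

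Choose the largest $n$ for which this bound is at most $d$, and pad with zero coordinates. For small $c_2$, we have $|\mathcal V|^{20}\le n\le d=e^{O(L)}$, as required. Moreover,
$$\sqrt{n\lambda}\ge c\,d^{1/3}e^{0.3c_1L}.$$

With probability at least $1-e^{-k/4}$, at least $k$ copies have split posteriors. Take the first $k$ of them. Choose splitting unit vectors $e_1,\dots,e_k$ from a fixed countable dense set, each supported on its own copy. Define
$$\hat z=(1-\eta)\frac{\hat\theta}{\|\hat\theta\|}+\frac\eta{\sqrt k}\sum_{i\le k}\pm e_i ,$$
with signs chosen below. If there are fewer than $k$ split copies, or if $\hat\theta=0$, return an exact solution. This rule is feasible and $(1-2\eta)$-optimal.

Given $\hat\theta$, the value $\hat z^\top\theta^*$ is a sum of independent contributions from the copies. Put $l=\eta\sqrt{n\lambda/k}/5$.

For each chosen copy, some sign makes its contribution fall in every interval of length $l$ with posterior probability at most $0.85$. Otherwise, subtracting the contributions for the two signs would place $e_i^\top\theta^*$ in an interval of length $\sqrt{n\lambda}/5$ with probability above $0.7$. That contradicts the split. Take the first such sign. The choice is measurable because the prior is finitely supported.

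The Kolmogorov–Rogozin inequality (Rogozin, 1961) says that a sum of independent variables falls in an interval of length $l$ with probability at most $C(\sum_i(1-q_i))^{-1/2}$. Here $q_i$ is the largest probability that the $i$-th variable gives to such an interval. Every evaluator therefore satisfies
$$\Pr\big(|\rho-\hat z^\top\theta^*|\le l/2\big)\le C/\sqrt k+e^{-k/4}.$$
Finally, $l\ge c\,d^{1/3}e^{0.15c_1L}$. The theorem follows with $c_*=c_1c_2/25$. □

## 6. Conclusion

The identity behind the parameter perturbation method needs exact maximizers, and this paper has shown that the restriction reflects a real statistical difference. Exact solutions can always be evaluated within $O(d^{1/3})$. A vanishing relative optimality gap can make evaluation polynomially harder for every method.

Our hard solver is adversarial, and the result does not say that common heuristics behave this way. The main remaining question is the largest exponent that a prior can force, which we have placed in $(1/3,3/8]$. It is also open whether exact solutions can be evaluated more accurately than $d^{1/3}$.
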